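\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rR}{\mathcal{R}}
\newcommand{\xX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vV}{\mathcal{V}}
\newcommand{\nN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\law}{\mathrm{law}}

\title{The Minimax Regret of Risk-Averse Bandits\\ with Context Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with context distributions, the learner acts on a probabilistic forecast of the context and never sees its realization. If rewards are linear in $d$ features and the objective is their mean, the regret is $\tilde O(d\sqrt T)$, as with exact contexts. We determine the regret of a risk-averse learner. For conditional value-at-risk, and for every other bounded spectral risk measure except the mean, the minimax regret in fixed dimension $d\ge3$ with $K$ actions and Gaussian noise level $\sigma$ is, up to logarithmic factors,
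\[
\sqrt T\,\min\big\{T^{1/(d+1)},\,K^{1/(d-1)},\,1/\sigma\big\}^{(d-3)/2}.
\]
In the worst case this is $T^{(d-1)/(d+1)}$, although there are only $d$ unknown parameters. All Lipschitz law-invariant coherent risk measures admit $\tilde O(\sqrt T)$ worst-case regret for $d\le3$, and the mean is the only one that does for $d\ge4$. If the spectral risk measure is applied to the reward without its noise, the minimax regret is $\Theta(T\log\log T/\log T)$ for any fixed $\sigma>0$. In all cases, revealing the context after the decision restores $\tilde O(d\sqrt T)$.
\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly receives side information, picks an action and collects a reward. Often the side information is only a forecast: a crop has to be chosen before the season's weather is known. \citet{kk} model this by showing the learner a \emph{distribution} over contexts, from which a hidden context is then drawn. For linear rewards they prove a regret bound of $\tilde O(d\sqrt T)$. They obtain the same order when the context is revealed after the decision, so hiding it appears to be harmless.

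The reason is that a linear expected reward depends on the forecast only through the expected features. Their algorithm accordingly discards the rest of the distribution. But a main purpose of forecasting a whole distribution is to assess \emph{risk}. Two crops with the same expected yield can differ greatly in a dry year. A learner who maximizes, say, the conditional value-at-risk (CVaR) needs the lower tail of the reward, and has to learn it without knowing which contexts caused the low rewards. This raises the question of whether hidden contexts are still harmless once the forecast matters beyond its mean.

We show that they are harmless up to dimension three and costly from dimension four on, and we find the cost up to logarithmic factors for all bounded spectral risk measures. The threshold has a geometric explanation. The law of the reward is a one-dimensional projection of the law of the features. A layer of width $h$ in the feature law can be arranged to be visible only from directions within angle about $h$ of its normal. There are about $h^{1-d}$ such directions, and rearranging mass inside the layer changes the risk on the scale $h$. The model therefore contains a bandit with $h^{1-d}$ unrelated arms and rewards of size $h$. Its regret $h\sqrt{h^{1-d}T}$ grows as $h$ shrinks exactly when $d>3$.

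The main work is to show that nothing worse can happen, for arbitrary action sets and adaptively chosen forecasts. We do so with a new decoupling inequality for posterior sampling, which combines polynomial approximation at all scales with the concavity of the criterion. We then treat two variants, in which the noise is excluded from the criterion or the context is revealed afterwards, and draw a consequence for kernelized rewards. Earlier work is reviewed in Section~\ref{sec:related}.

\section{Risk-Averse Bandits with Context Distributions}

We use the protocol of \citet{kk} with Gaussian noise. Let $B$ be the Euclidean unit ball of $\RR^d$. We are given an action set $\xX$ of size at most $K\in\{2,3,\dots,\infty\}$, a context set $\cC$, features $\phi_{x,c}\in B$, a noise level $\sigma\in[0,1]$ and a horizon $T\ge3$. The parameter $\theta^*\in B$ is unknown. In round $t$ the environment announces a distribution $\mu_t$ on $\cC$, which may depend on $\theta^*$ and on the entire past. The learner picks $x_t\in\xX$ and observes only
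\[
y_t=\phi_{x_t,c_t}^\top\theta^*+\sigma Z_t ,
\]
where $c_t\sim\mu_t$ and $Z_t\sim\nN(0,1)$ are fresh independent draws. Let $\nu_{t,x}$ be the law of $\phi_{x,c}$ under $c\sim\mu_t$. For a law $\nu$ on $B$, let $P_{\nu,\theta}$ be the law of $\phi^\top\theta+\sigma Z$ for independent $\phi\sim\nu$ and $Z\sim\nN(0,1)$.

A \emph{criterion} $U$ assigns a real number to each law on $\RR$ with finite mean, and we write $U(X)$ for its value at the law of $X$. Larger values are better. We consider three nested classes.
\begin{itemize}
\item $U$ is \emph{risk-averse} if $X\mapsto U(X)$ is concave and $L$-Lipschitz, the latter meaning $|U(X)-U(Y)|\le L\,\EE|X-Y|$. Expected concave Lipschitz utilities are examples.
\item $U$ is \emph{coherent} if in addition $U(aX+b)=aU(X)+b$ for $a\ge0$ and $b\in\RR$. Up to sign, this covers all Lipschitz law-invariant coherent risk measures \citep{artzner}, such as expectiles of level at most $1/2$. We do not need monotonicity.
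\item $U$ is \emph{spectral} \citep{acerbi} if $U(X)=\int_0^1\omega(p)F_X^{-1}(p)\,dp$, where $F_X^{-1}$ is the quantile function and $\omega:[0,1]\to[0,L]$ is nonincreasing with integral one. Spectral criteria are coherent. The mean has $\omega=1$, and CVaR at level $\alpha$ has $\omega=\alpha^{-1}\mathbf 1_{[0,\alpha]}$.
\end{itemize}
The learner competes with the policy that knows $\theta^*$ and $\mu_t$:
\begin{equation}\label{eq:regret}
\rR_T=\sum_{t=1}^T\Big(U_t^*(\theta^*)-U(P_{\nu_{t,x_t},\theta^*})\Big),
\qquad U_t^*(\theta)=\max_{x\in\xX}U(P_{\nu_{t,x},\theta}).
\end{equation}
Maxima are assumed to be attained. When $U$ is the mean, $\EE\rR_T$ is the expected regret of \citet{kk}. The \emph{minimax regret} $\rR_T^*$ is the best bound on $\EE\rR_T$ that a learner can guarantee over all feature maps, parameters and environments with the given $d$, $K$ and $\sigma$. The notation $\lesssim,\gtrsim,\asymp$ hides constants that depend only on $d$ and $U$, unless stated otherwise.

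\section{Background}

We use two distances between laws. The Wasserstein distance is $W_1(P,Q)=\sup_u\int u\,d(P-Q)$, the supremum being over $1$-Lipschitz $u$ with $u(0)=0$. By Kantorovich duality, an $L$-Lipschitz criterion satisfies $|U(P)-U(Q)|\le L\,W_1(P,Q)$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a feature law $\nu$ define
\[
g_\nu(\theta)=U(P_{\nu,\theta})-U(P_{\nu,\theta^*}),\qquad
H_\nu(\theta)=H(P_{\nu,\theta},P_{\nu,\theta^*}).
\]
If $U$ is risk-averse, then $g_\nu$ is concave and $L$-Lipschitz on $B$. For a test function $v$ let $\Delta_v(\theta)=\int v\,d(P_{\nu,\theta}-P_{\nu,\theta^*})$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:test}
|\Delta_v(\theta)|\le2\|v\|\,H_\nu(\theta),\qquad\text{where }\ \|v\|^2=\sup_{\theta'\in B}\int v^2\,dP_{\nu,\theta'} .
\end{equation}

Our learner is the optimistic (``feel-good'') posterior sampling of \citet{zhang}, in the likelihood-based form of \citet{az}. It is stated in Algorithm~\ref{alg} for $L=1$ and $\sigma\ge1/T$. There $p_{\nu,\theta}$ is the density of $P_{\nu,\theta}$, and $\Theta\subset B$ is a $T^{-2}$-net with $|\Theta|\le(3T^2)^d$.

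\begin{algorithm}[t]
Let $\pi_1$ be uniform on $\Theta$.\\
\textbf{For} $t=1,\dots,T$:\\
\hspace*{2em}Receive $\mu_t$, then draw $\theta_t\sim\pi_t$ \hfill\textit{// posterior sample}\\
\hspace*{2em}Play $x_t\in\arg\max_xU(P_{\nu_{t,x},\theta_t})$ and observe $y_t$ \hfill\textit{// ties broken by a fixed rule}\\
\hspace*{2em}Set $\pi_{t+1}(\theta)\propto\pi_t(\theta)\,p_{\nu_{t,x_t},\theta}(y_t)^{1/2}\exp(\lambda U_t^*(\theta))$ \hfill\textit{// optimistic update}
\caption{Optimistic posterior sampling with context distributions}\label{alg}
\end{algorithm}

The analysis of this method reduces to a \emph{decoupling inequality}. It requires that for every distribution $\pi$ on $\Theta$, and every assignment $\theta\mapsto\nu(\theta)$ of feature laws that takes at most $K$ values,
\begin{equation}\label{eq:dec}
\EE_{\theta\sim\pi}\,g_{\nu(\theta)}(\theta)\le A\sqrt{\EE_{\theta\sim\pi}I_{\nu(\theta)}}+\varepsilon,
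\qquad\text{where }\ I_\nu=\EE_{\theta'\sim\pi}H_\nu^2(\theta').
\end{equation}
On the left, each action is evaluated at the parameter that selected it. On the right, it is tested against an independent parameter. The next lemma follows \citet{zhang}; we include its proof in Appendix~\ref{app:ps}.

\begin{lemma}\label{lem:ps}
Let $L=1$, $\sigma\ge1/T$ and $\gamma=1+\log|\Theta|$. If \eqref{eq:dec} holds with $A\ge1$ and $\varepsilon\ge 0$, then Algorithm~\ref{alg} with $\lambda=A^{-1}\sqrt{\gamma/T}$ satisfies $\EE\rR_T\le7A\sqrt{\gamma T}+\varepsilon T$.
\end{lemma}

\section{Minimax Regret with Context Distributions}

For general $L$ we run Algorithm~\ref{alg} on $U/L$. If $\sigma<1/T$, the learner adds Gaussian noise to its observations to reach level $1/T$, and treats that as the true level. This moves each value in \eqref{eq:regret} by at most $L/T$, and hence the regret by at most $2L$. Our bounds are stated in terms of
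\[
k=\min\big\{T^{1/(d+1)},\,K^{1/(d-1)},\,1/\sigma\big\},\qquad k'=\min\big\{k,\,T^{1/(d+3)}\big\},
\]
which the added noise does not change.

\begin{theorem}\label{thm:upper}
Let $d\ge3$ and let $U$ be risk-averse. For a suitable $\lambda$, Algorithm~\ref{alg} satisfies
\[
\EE\rR_T\le C_d\,L\,(\log T)^{(d+5)/2}\,k^{(d-3)/2}\sqrt T ,
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and let $U$ be different from the mean.
\begin{itemize}
\item[(a)] If $U$ is spectral, then $\rR_T^*\gtrsim k^{(d-3)/2}\sqrt T$.
\item[(b)] If $U$ is coherent, then $\rR_T^*\gtrsim (k')^{(d-3)/2}\sqrt T$.
\end{itemize}
Both bounds hold for a single context distribution that is repeated in every round.
\end{theorem}

For spectral criteria the two theorems match in $T$, $K$ and $\sigma$ simultaneously. For all other coherent criteria they match whenever $k\le T^{1/(d+3)}$. Noise lowers the regret here because it is part of the evaluated reward and smooths the criterion; Section~\ref{sec:latent} treats the other convention. Dimensions $d\le2$ embed in $d=3$, so we obtain the following dichotomy.

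\begin{corollary}\label{cor}
Let $K=\infty$ and $\sigma=0$. If $d\le3$, every risk-averse criterion has $\rR_T^*=\tilde O(\sqrt T)$. If $d\ge4$, every coherent criterion other than the mean has $\rR_T^*\gtrsim T^{d/(d+3)}$, and every spectral criterion other than the mean has $\rR_T^*=\tilde\Theta(T^{(d-1)/(d+1)})$.
\end{corollary}

\subsection{Regret analysis: Proof of Theorem~\ref{thm:upper}}

We take $L=1$, and constants in this subsection depend only on $d$. The goal is \eqref{eq:dec} with $A$ of order $k^{(d-3)/2}$ up to logarithms. As long as $\pi$ looks $(d-1)$-dimensional, we control $g_\nu$ by polynomial approximation. At the first scale where $\pi$ looks larger, its samples cannot be in convex position, and concavity takes over.

A \emph{cube of level $j$} is a half-open dyadic cube in $\RR^d$ of side $2^{-j}$. Let $n$ be the least integer with $n!\ge d^{n+1}T$, so that $n\lesssim\log T$, and let $D=\binom{n+d}{d}$. Let $\vV_j$ be the space of functions that are polynomials of degree at most $n$ on each cube of level $j$. Given a finitely supported $\pi$, choose an $L^2(\pi)$-orthonormal basis of $\vV_j$ cube by cube, and let $\ell_j(\theta)$ be the sum of its squares at $\theta$. For every $\theta$ in the support of $\pi$, every $p\in\vV_j$ and every cube $Q$ of level $j$,
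\begin{equation}\label{eq:lev}
|p(\theta)|\le\sqrt{\ell_j(\theta)}\,\|p\|_{L^2(\pi)},\qquad \ell_j(\theta)\ge1,\qquad \EE_\pi[\ell_j\mathbf 1_Q]\le D .
\end{equation}
Finally, put $\eta_\nu=\sqrt{I_\nu}+T^{-1/2}$.

\begin{lemma}\label{lem:multi}
For every feature law $\nu$, every $\theta$ in the support of $\pi$ and every integer $m\ge0$,
\[
|g_\nu(\theta)|\le6\eta_\nu\sum_{j=0}^{m-1}2^{-j}\sqrt{\ell_j(\theta)}+4\cdot2^{-m}H_\nu(\theta).
\]
If $m\ge1$ and $\sigma\ge2^{-(m-1)}$, the last term can be omitted.
\end{lemma}

\begin{proof}
It suffices to bound $|\Delta_u(\theta)|$ for every $1$-Lipschitz $u$ with $u(0)=0$. Let $u_j(y)=\EE u(y+2^{-j}Z)$ for $j\ge0$ and $u_{-1}=0$, and write
\[
u=\sum_{j=0}^{m-1}v_j+(u-u_{m-1}),\qquad v_j=u_j-u_{j-1}.
\]
We have $\|u\|\le\sqrt2$, and $|u_j-u|\le2^{-j}$ for $j\ge0$. Hence $\|v_j\|\le3\cdot2^{-j}$ and $\|u-u_{m-1}\|\le2\cdot2^{-m}$. By \eqref{eq:test}, the remainder $u-u_{m-1}$ contributes at most $4\cdot2^{-m}H_\nu(\theta)$.

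The $n$-th derivative of the $\nN(0,s^2)$ density has $L^1$ norm at most $s^{-n}\sqrt{n!}$, since the $n$-th Hermite polynomial has second moment $n!$. The same number therefore bounds the $(n+1)$-th derivative of $\tilde u=u*\nN(0,s^2)$. Suppose $s\ge2^{-j}$. For $\phi\in B$ and $z\in\RR$, the degree-$n$ Taylor expansion of $\theta\mapsto\tilde u(\phi^\top\theta+z)$ on a cube of level $j$ has error at most
\[
s^{-n}\sqrt{n!}\;\frac{(\sqrt d\,2^{-j})^{n+1}}{(n+1)!}\le2^{-j}T^{-1/2}.
\]
Apply this to $u_j$ and $u_{j-1}$, and average over $\phi\sim\nu$ and $z=\sigma Z$. It follows that $\Delta_{v_j}$ is uniformly within $e_j=2\cdot2^{-j}T^{-1/2}$ of some $p\in\vV_j$. By \eqref{eq:test}, $\|p\|_{L^2(\pi)}\le6\cdot2^{-j}\sqrt{I_\nu}+e_j$. Then \eqref{eq:lev} gives
\[
|\Delta_{v_j}(\theta)|\le\sqrt{\ell_j(\theta)}\,\big(6\cdot2^{-j}\sqrt{I_\nu}+2e_j\big)\le6\cdot2^{-j}\sqrt{\ell_j(\theta)}\,\eta_\nu ,
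\]
which proves the first claim.

If $\sigma\ge2^{-(m-1)}$, the Taylor bound at level $m-1$ also applies to $\Delta_u$ itself, because $\int u\,dP_{\nu,\theta}=\EE\,(u*\nN(0,\sigma^2))(\phi^\top\theta)$. We may then use $u-u_{m-2}$ in place of $v_{m-1}$, which leaves no remainder.
\end{proof}

The second ingredient rests on the projection onto a larger sphere used by \citet{dudley}.

\begin{lemma}\label{lem:convex}
There is an integer $\Gamma=\Gamma(d)\ge2$ with the following property. For every $j\ge0$ and every list of at least $\Gamma2^{j(d-1)}$ points in $B$, some point is within distance $4^{-j}$ of the convex hull of the others. If the points lie in distinct cubes of level $j$, some point belongs to the convex hull of the others.
\end{lemma}

\begin{proof}
Let $e_i$ be the distance from the point $\theta_i$ to the convex hull of the others. Both claims hold if some $e_i=0$, so suppose all $e_i>0$. Choose unit vectors $w_i$ with $w_i^\top(\theta_i-\theta_l)\ge e_i$ for all $l\ne i$. Choose $t_i\ge1$ such that $z_i=\theta_i+t_iw_i$ has norm $2$. Expanding the square gives
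\[
\|z_i-z_l\|_2^2\ge\|\theta_i-\theta_l\|_2^2+2e_i+2e_l\qquad(l\neq i).
\]
The sphere of radius $2$ is covered by $O(2^{j(d-1)})$ sets of diameter at most $2^{-j}$. For $\Gamma$ large enough, one of these sets contains $z_i$ for more than $2^d$ indices $i$. Each of these indices has $e_i\le4^{-j}$. The corresponding $\theta_i$ form a set of diameter at most $2^{-j}$, which meets at most $2^d$ cubes of level $j$. So two of them share a cube, which is excluded in the second claim.
\end{proof}

The next lemma is the key step. It finds one parameter at which decoupling holds.

\begin{lemma}\label{lem:key}
There is $A_1\lesssim(\log T)^{(d+3)/2}k^{(d-3)/2}$ with the following property. For every $\pi$ on $\Theta$ and every assignment $\nu(\cdot)$ with at most $K$ values, some $\theta$ in the support of $\pi$ satisfies $g_{\nu(\theta)}(\theta)\le A_1\eta_{\nu(\theta)}$.
\end{lemma}

\begin{proof}
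Let $J=\lceil\log_2k\rceil$, $M=J+2$ and $\Lambda=8\Gamma MD$. For $\theta$ in the support, let $m(\theta)$ be the least $j\in\{0,\dots,J\}$ with $\ell_j(\theta)>\Lambda2^{j(d-1)}$, or $J+1$ if there is none. Fix $m$ such that $S=\{\theta:m(\theta)=m\}$ has $\pi(S)\ge1/M$. Since $d\ge3$ and $2^J\le2k$, Lemma~\ref{lem:multi} shows that for all $\theta\in S$ and all $\nu$,
\begin{equation}\label{eq:onS}
|g_\nu(\theta)|\le A_0\eta_\nu+4\cdot2^{-m}H_\nu(\theta),\qquad A_0=6M\sqrt\Lambda\,(2k)^{(d-3)/2}.
\end{equation}
Here $A_0\lesssim(\log T)^{(d+3)/2}k^{(d-3)/2}$. We show that a constant multiple of $A_0$ serves as $A_1$.

\emph{Case 1: $m=J+1$ and $k=1/\sigma$.} Then $\sigma\ge2^{-J}$, so the last term of \eqref{eq:onS} can be omitted. Any $\theta\in S$ will do.

\emph{Case 2: $m=J+1$ and $k=K^{1/(d-1)}$.} The assignment has a constant value $\nu$ on a subset of $S$ of mass at least $1/(KM)$. Some $\theta$ in this subset has $H_\nu^2(\theta)\le KMI_\nu$. For this $\theta$ we get $2^{-m}H_\nu(\theta)\le k^{(d-3)/2}\sqrt{MI_\nu}$, and \eqref{eq:onS} gives the claim.

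\emph{Case 3: either $m\le J$, or $m=J+1$ and $k=T^{1/(d+1)}$.} Draw $N=2\Gamma2^{m(d-1)}$ independent points $\theta_1,\dots,\theta_N$ from $\pi(\cdot\mid S)$ and write $\nu_i=\nu(\theta_i)$. Call $i$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{l\ne i}H_{\nu_i}^2(\theta_l)\le4NMI_{\nu_i}
\end{equation}
and, in case $m\le J$, no other sample lies in the same cube of level $m$ as $\theta_i$. By Markov's inequality given $\theta_i$, condition \eqref{eq:good} fails with probability at most $1/4$. If $m\le J$, then $\ell_m>\Lambda2^{m(d-1)}$ on $S$. By \eqref{eq:lev}, every cube $Q$ of level $m$ then satisfies
\[
\pi(Q\mid S)\le\frac{MD}{\Lambda2^{m(d-1)}}=\frac1{4N},
\]
so the second condition also fails with probability at most $1/4$. We can therefore fix a realization with at least $N/2$ good indices.

Apply Lemma~\ref{lem:convex} at level $m$ to the good points, followed by Carath\'eodory's theorem. We obtain a good index $l$ and a convex combination $\sum_r\alpha_r\theta_r$, over at most $d+1$ good indices $r\ne l$, at distance $e$ from $\theta_l$. If $m\le J$ then $e=0$. Otherwise $e\le k^{-2}=k^{(d-3)/2}T^{-1/2}$.

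Let $i$ be the index of the largest weight, so $\alpha_i\ge1/(d+1)$. The function $g=g_{\nu_i}$ is concave and $1$-Lipschitz, hence $\sum_r\alpha_rg(\theta_r)\le g(\theta_l)+e$. Solving for $g(\theta_i)$,
\[
g(\theta_i)\le(d+1)\Big(2\max_{r\ne i}|g(\theta_r)|+e\Big).
\]
By \eqref{eq:onS} and \eqref{eq:good}, the maximum is at most $A_0\eta_{\nu_i}+8\sqrt{2\Gamma M}\,2^{m(d-3)/2}\sqrt{I_{\nu_i}}$. Since $2^m\le4k$, we conclude that $g_{\nu_i}(\theta_i)\lesssim A_0\eta_{\nu_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\pi$ and $\nu(\cdot)$, and let $S_1$ be the support of $\pi$. Recursively, let $\theta_i$ be the point that Lemma~\ref{lem:key} provides for $\pi(\cdot\mid S_i)$, and let $S_{i+1}=S_i\setminus\{\theta_i\}$. Put $s_i=\pi(S_i)$. Conditioning on $S_i$ increases $I_\nu$ by a factor of at most $1/s_i$. So, with $I_\nu$ computed under $\pi$,
\[
g_{\nu(\theta_i)}(\theta_i)\le A_1\Big(\sqrt{I_{\nu(\theta_i)}/s_i}+T^{-1/2}\Big).
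\]
The points with $s_i<1/T$ have total mass below $1/T$, and $g_\nu\le2$ always. Over the remaining points, $\sum_i\pi(\theta_i)/s_i\le1+\log T$, because the last term is at most $1$ and each earlier one is at most $\log(s_i/s_{i+1})$. The Cauchy--Schwarz inequality now yields
\[
\EE_\pi\,g_{\nu(\theta)}(\theta)\le A_1\sqrt{(1+\log T)\,\EE_\pi I_{\nu(\theta)}}+A_1T^{-1/2}+2/T .
\]
This is \eqref{eq:dec}. Lemma~\ref{lem:ps} with $\gamma\lesssim\log T$ completes the proof.
\end{proof}

\subsection{Lower bound: Proof of Theorem~\ref{thm:lower}}

We start from a rotation-invariant feature law, whose projections reveal nothing about the direction of $\theta^*$, and plant a different thin layer in each action. To make the layers hard to detect, we include a \emph{masking} component that places mass near zero in every projection. For $h\le1/4$, let $\mathsf m_h$ be the law of $\min\{h\Pi,1\}\,\zeta$. Here $\zeta\sim\Unif(B)$, and $\Pi$ is independent with $\PP[\Pi>t]=t^{-2}$ for $t\ge1$. The mean norm under $\mathsf m_h$ is at most $2h$.

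\begin{lemma}\label{lem:layers}
Let $q,\kappa>0$, and let $\psi$ be a smooth function supported in $[-1,1]$ with $\int y^i\psi(y)\,dy=0$ for $0\le i\le d$. There is $\epsilon_0\in(0,1)$, depending only on $d,L,q,\kappa,\psi$, such that the following holds. Let $0<h\le1/4$, and let $\nu_0\ge b\,\Unif(B)+q\,\mathsf m_h$ be a rotation-invariant law on $B$. Let the integer $N$ and the amplitude $a>0$ satisfy
\[
2\le N\le\min\{K,\epsilon_0h^{1-d}\},\qquad a\le\epsilon_0\min\{b,\,h^{-1}\sqrt{N/T}\}.
\]
Let $Q=P_{\nu_0,\theta}$ for any unit vector $\theta$. Then $Q'=Q+\big(a\psi(y/h)\,dy\big)*\nN(0,\sigma^2)$ is a probability law, and
\begin{equation}\label{eq:gain}
U(Q')-U(Q)\ge\kappa ah^2
\end{equation}
implies $\rR_T^*\ge\kappa ah^2T/8$.
\end{lemma}

The proof is in Appendix~\ref{app:layers}. It remains to find baselines $\nu_0$ at which $U$ responds to a layer.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
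In both cases we choose $\psi$, $q$, $\kappa$ and $\epsilon_1\in(0,1)$ depending only on $d$ and $U$. We then verify \eqref{eq:gain} whenever $\sigma\le\epsilon_1h$, for an amplitude $a$ within a factor two of the largest one allowed.

\emph{Spectral criteria.} Let $\omega_0=\omega(0+)$, $\omega_1=\omega(1-)$ and $\kappa=(\omega_0-\omega_1)/2$, which is positive because $U$ is not the mean. Let $\omega_\star(y)$ equal $\omega_0$ for $y<0$ and $\omega_1$ for $y\ge0$. For laws $Q,Q'$ with distribution functions $F$ and $F+G$, Fubini's theorem gives
\begin{equation}\label{eq:spectral}
U(Q')-U(Q)=-\int\bar\omega(y)\,G(y)\,dy .
\end{equation}
Here $\bar\omega(y)$ is the average of $\omega$ between $F(y)$ and $F(y)+G(y)$, and we set $\bar\omega=\omega_\star$ where $G=0$. Define $\varrho(q)=\max\{\omega_0-\omega(3q),\ \omega(1-3q)-\omega_1\}$, which tends to zero with $q$.

Take $\nu_0=(1-2q)\delta_0+q\,\Unif(B)+q\,\mathsf m_h$, so that $b=q$. Take $\psi=\Psi^{(d+1)}$, where $\Psi$ is smooth, supported in $[-1,1]$ and has $\Psi^{(d-1)}(0)=-1$. Then $G=G_0*\nN(0,\sigma^2)$ with $G_0(y)=ah\Psi^{(d)}(y/h)$. The function $G_0$ integrates to $-ah^2$ over the negative half-line and to $ah^2$ over the positive one. Thus $-\int\omega_\star G_0=2\kappa ah^2$.

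Both $Q$ and $Q'$ contain $\nN(0,\sigma^2)$ as a mixture component of weight $1-2q$. By Chebyshev's inequality, each has mass at most $3q$ on $\{|y|>\sigma/\sqrt q\}$, and so $|\bar\omega-\omega_\star|\le\varrho(q)$ on this set. Therefore
\begin{align*}
|U(Q')-U(Q)-2\kappa ah^2|
&\le L\|G-G_0\|_1+\varrho(q)\|G_0\|_1+\frac{2L\sigma}{\sqrt q}\|G_0\|_\infty\\
&\lesssim ah^2\Big(\varrho(q)+\frac{\sigma}{h\sqrt q}\Big),
\end{align*}
where we used $\|G-G_0\|_1\le\sigma\|G_0'\|_1$. The constant does not depend on $q$. Choosing first $q$ and then $\epsilon_1$ small gives \eqref{eq:gain} for every allowed $a$.

\emph{Coherent criteria.} Let $\varsigma$ be a uniform random sign and $\beta=-U(\varsigma)$. We first show that $\beta>0$. A coherent $U$ is superadditive, so $U(X)+U(-X)\le0$, and in particular $\beta\ge0$. Suppose $\beta=0$. On a uniform probability space of even size, every centered $X$ is a nonnegative combination of balanced sign vectors, since these span the centered functions and are closed under negation. Hence $U(X)\ge0$ and $U(-X)\ge0$, which forces $U(X)=0$. By translation and $W_1$-continuity $U$ is the mean, a contradiction.

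Next, every symmetric integrable $X$ satisfies
\begin{equation}\label{eq:norm}
-L\,\EE|X|\le U(X)\le-\beta\,\EE|X| .
\end{equation}
The left side is the Lipschitz property. For the right side, take independent copies $X_i$ of $X$. Concavity gives $U(X)\le U(\varsigma\,\frac1r\sum_{i\le r}|X_i|)$, and we let $r\to\infty$.

We now construct two laws that have equal moments and different values. Fix distinct $t_2,\dots,t_{d+1}\in[1/2,1]$, and let $t_0=\tau^2$ and $t_1=\tau$ for small $\tau>0$. The divided-difference weights $w_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ satisfy $\sum_iw_it_i^p=0$ for $0\le p\le d$. The weights $w_0,w_1$ have opposite signs and size of order $1/\tau$, while the others stay bounded as $\tau\to0$. Normalizing the two sign classes gives the laws of $R^2$ and $R'^2$, for finitely valued $R,R'\in(0,1]$ with
\[
\EE R^{2p}=\EE R'^{2p}\quad(p\le d),\qquad \EE R\ge\sqrt\tau/2,\qquad \EE R'=O(\tau).
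\]
Fix $\tau$ such that $\beta\,\EE R>L\,\EE R'$. Let $\xi$ be an independent rotation-invariant vector with a smooth density supported in $B$. Put $X=R\xi_1$ and $X'=R'\xi_1$. By \eqref{eq:norm}, $2\kappa:=U(X')-U(X)>0$. The two variables have the same moments up to order $d$, so we may take $\psi$ to be the density of $X'$ minus that of $X$.

Finally, let $q\le1/4$ and $b=qh$, and for $s\in[0,1]$ define
\[
\nu^s=(1-b-q)\big[(1-s)\,\law(hR\xi)+s\,\law(hR'\xi)\big]+b\,\Unif(B)+q\,\mathsf m_h .
\]
Let $Q^s=P_{\nu^s,\theta}$ for a unit vector $\theta$. In $W_1$, the laws $Q^0$ and $Q^1$ are within $2b+3qh+\sigma\le(5q+\epsilon_1)h$ of those of $hX$ and $hX'$, respectively. For small $q$ and $\epsilon_1$, homogeneity gives $U(Q^1)-U(Q^0)\ge\kappa h$. So for each integer $r\ge1$ there is $s\le1-1/r$ with $U(Q^{s+1/r})-U(Q^s)\ge\kappa h/r$. This implies \eqref{eq:gain} for $\nu_0=\nu^s$ and $a=(1-b-q)/(hr)$. These amplitudes start above $1$ and decrease to zero by factors of at most two, so a suitable $r$ exists.

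\emph{Choice of scale.} For $h\le1/4$ with $\sigma\le\epsilon_1h$, and for every allowed $N$, Lemma~\ref{lem:layers} now gives
\begin{equation}\label{eq:lb}
\rR_T^*\gtrsim\min\big\{bh^2T,\ h\sqrt{NT}\big\},
\end{equation}
where $b\asymp1$ in case (a) and $b\asymp h$ in case (b). Let $\bar k=k$ in case (a) and $\bar k=k'$ in case (b). Fix a constant $h_0\le1/4$ with $\epsilon_0h_0^{1-d}\ge2$.

If $h=1/(\epsilon_1\bar k)$ is at most $h_0$, we use this $h$ and $N=\lfloor\epsilon_0h^{1-d}\rfloor$. Then $\sigma\le\epsilon_1h$ and $2\le N\le\bar k^{d-1}\le K$. The second term in \eqref{eq:lb} is of order $\bar k^{(d-3)/2}\sqrt T$. The first is at least of this order, because $T\ge\bar k^{d+1}$ in case (a) and $T\ge\bar k^{d+3}$ in case (b).

Otherwise $\bar k\lesssim1$, and it suffices to show $\rR_T^*\gtrsim\sqrt T$. If $\sigma\le\epsilon_1h_0$, use \eqref{eq:lb} with $h=h_0$ and $N=2$. If $\sigma>\epsilon_1h_0$, take two actions with deterministic features $\pm(1,0,\dots,0)$. Then $U$ equals the mean plus a constant, and the standard two-point bound for Gaussian bandits gives $\rR_T^*\gtrsim\sigma\sqrt T\gtrsim\sqrt T$.
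\end{proof}

\subsection{When the noise is excluded from the criterion}\label{sec:latent}

If $\sigma Z_t$ is a measurement error, it is natural to apply $U$ in \eqref{eq:regret} to the law of $\phi^\top\theta^*$ alone. This is the usual convention in Bayesian optimization of risk measures \citep{cakmak}. With hidden contexts it turns learning into deconvolution, and no polynomial improvement over linear regret is possible.

\begin{theorem}\label{thm:latent}
Fix $\sigma\in(0,1]$, $d\ge2$ and $K\ge2$, and apply $U$ to the noise-free reward. For every spectral $U$ other than the mean, $\rR_T^*=\Theta(T\log\log T/\log T)$ as $T\to\infty$. The upper bound holds for every Lipschitz criterion.
\end{theorem}

The proof, in Appendix~\ref{app:latent}, combines Lemma~\ref{lem:ps} with classical moment matching.

\subsection{When the context is revealed afterwards}

Suppose that the learner sees $c_t$ after playing $x_t$. The argument of \citet[Theorem 2]{kk} then extends to every Lipschitz criterion. This shows that the rates above are caused by hiding the context. An observation that leaves the $\sqrt T$ rate of the mean unchanged improves the exponent for a risk-averse learner.

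\begin{proposition}\label{prop:obs}
If contexts are revealed afterwards, every $L$-Lipschitz criterion admits $\EE\rR_T=O(Ld\sqrt T\log T)$, whether or not the noise is included in the criterion.
\end{proposition}

\begin{proof}
Let $\phi_t=\phi_{x_t,c_t}$, $V_t=\mathbf I+\sum_{s<t}\phi_s\phi_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s<t}\phi_sy_s$. Put $\beta_T=1+\sigma\sqrt{2\log T+d\log(1+T/d)}$. By \citet[Theorem 2 and Lemma 11]{aps}, with probability at least $1-1/T$ we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_T$ for all $t\le T$, and always $\sum_{t\le T}\|\phi_t\|^2_{V_t^{-1}}\le2d\log(1+T/d)$.

On that event, the values of an action $x$ under $\hat\theta_t$ and under $\theta^*$ differ by at most $b_t(x)=L\beta_T\,\EE_{\phi\sim\nu_{t,x}}\|\phi\|_{V_t^{-1}}$. The learner maximizes the value under $\hat\theta_t$ plus $b_t(x)$, and so loses at most $2b_t(x_t)$ in round $t$. Since $\phi_t$ has conditional law $\nu_{t,x_t}$,
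\[
\EE\rR_T\le2L+2L\beta_T\,\EE\sum_{t=1}^T\|\phi_t\|_{V_t^{-1}}\le2L+2L\beta_T\sqrt{2dT\log(1+T/d)} .\qedhere
\]
\end{proof}

\subsection{Kernelized rewards}

For rewards in the unit ball of a reproducing kernel Hilbert space, \citet{kk} bound the regret for the mean in terms of $\log\det(\mathbf I+K_T)$, where $K_T$ is the kernel matrix of the $T$ rounds. No such guarantee holds for any other coherent criterion.

\begin{corollary}
There is a kernel bounded by one with $\log\det(\mathbf I+K_T)=O(\log^3T)$ for which, at $\sigma=0$, every coherent criterion other than the mean has minimax regret $T^{1-o(1)}$.
\end{corollary}

\begin{proof}
Use the linear kernel on the Hilbert sum $\bigoplus_{d\ge4}\RR^d$. A feature is any vector of norm at most $2^{-d}$ in the summand $\RR^d$. A context is a sequence of features, and an action selects one entry. Hadamard's inequality bounds the log-determinant by $\sum_dd\log(1+4^{-d}T)=O(\log^3T)$. For each $d$, the model contains the hard instance of Corollary~\ref{cor} scaled by $2^{-d}$, with the unused actions set to copies of the first. The minimax regret is thus $\Omega(T^{d/(d+3)})$ for every $d$.
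\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{kk}, who introduced the model together with its observed-context and kernelized variants. Fixed feature distributions were studied before by \citet{lamprier}. Later work considers predicted contexts \citep{guo} and latent state dynamics \citep{listoltz}. All of these papers maximize expected reward. \citet{drbo} consider a distributionally robust objective, and \citet{cakmak} and \citet{nguyen} optimize risk measures over an environmental variable. In those works the learner observes or selects the context at which the reward is evaluated. \citet{makarova} treat the mean-variance objective by modelling the variance as a second unknown function.

For unstructured bandits, general risk criteria are analyzed by \citet{cassel}, and \citet{wks} show that the minimax regret for CVaR at level $\alpha$ is of order $\sqrt{KT/\alpha}$ up to logarithms. Existing results with linear structure impose it on the risk or on the reward law. \citet{saux} assume that an elicitable risk measure is linear in the observed features. \citet{dey} add noise of known law to a reward that the action determines, and \citet{hu} assume that the distribution function is linear in the unknown. None of these assumptions holds when the features are random and hidden. The general tools of \citet{dec} and \citet{zhang} do apply to our problem. With their standard finite-action bounds they give $\tilde O(\sqrt{dKT})$, and covering the parameter ball gives $\tilde O(T^{(d+1)/(d+2)})$. In fixed dimension, Theorem~\ref{thm:upper} improves the exponents of both $K$ and $T$, and Theorem~\ref{thm:lower} shows that the new exponents are optimal.

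Several ideas in the proofs have earlier sources. The algorithm and the reduction to decoupling are due to \citet{zhang} and \citet{az}, and descend from the information ratio of \citet{rvr}. Lemma~\ref{lem:convex} is a form of the approximation argument of \citet{dudley}. Balancing many directions against the small effect of a kink is familiar from the approximation of zonoids by zonotopes \citep{blm,matousek}. Hiding a moment-matched law along one direction is the device of \citet{dks}. The fact that $\beta>0$ in the proof of Theorem~\ref{thm:lower} is a case of ``collapse to the mean'' \citep{bellini}. Theorem~\ref{thm:latent} uses the moment method as in \citet{cailow}, and its rate corresponds to the one found by \citet{rw} for uncoupled regression.

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of linear bandits with context distributions under bounded spectral risk measures. Hiding the context is free for the mean, but from dimension four on it has a polynomial worst-case cost for every other coherent criterion. Our bounds concern fixed dimension and known Gaussian noise, and the algorithm enumerates a net of size $T^{O(d)}$. For coherent criteria that are not spectral, we have located the worst-case exponent between $d/(d+3)$ and $(d-1)/(d+1)$. Its exact value may depend on the criterion and remains open.

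\appendix
\section{Proof Details}

\subsection{Proof of Lemma~\ref{lem:ps}}\label{app:ps}

If $\lambda>1/2$, the claimed bound exceeds the trivial bound $2T$, so assume $\lambda\le1/2$. Write $\nu_t=\nu_{t,x_t}$ and $\delta_t(\theta)=U_t^*(\theta)-U_t^*(\theta^*)$, and note that $|\delta_t(\theta)|\le\|\theta-\theta^*\|_2\le2$. Define
\[
\Phi_t=\frac1{|\Theta|}\sum_{\theta\in\Theta}\ \prod_{s=1}^t\bigg(\frac{p_{\nu_s,\theta}(y_s)}{p_{\nu_s,\theta^*}(y_s)}\bigg)^{1/2}e^{\lambda\delta_s(\theta)},\qquad\Phi_0=1 .
\]
Let $\theta^\circ\in\Theta$ be within $T^{-2}$ of $\theta^*$. By joint convexity, $\KL(P_{\nu,\theta^*}\|P_{\nu,\theta^\circ})\le T^{-4}/(2\sigma^2)\le T^{-2}/2$ for every $\nu$. Keeping only the term of $\theta^\circ$ gives $\EE\log\Phi_T\ge-\gamma$.

Now condition on the past, on $\mu_t$ and on $\theta_t$. We use $\log z\le z-1$, together with $1/3\le e^z\le1+z+z^2$ for $|z|\le1$. The conditional expectation of $\log(\Phi_t/\Phi_{t-1})$ is then at most
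\[
\EE_{\theta\sim\pi_t}\Big[\big(1-\tfrac12H_{\nu_t}^2(\theta)\big)e^{\lambda\delta_t(\theta)}\Big]-1
\le\lambda\,\EE_{\theta\sim\pi_t}\delta_t(\theta)+4\lambda^2-\tfrac16\,\EE_{\theta\sim\pi_t}H_{\nu_t}^2(\theta).
\]
Let $\bar I_t$ be the average of $\EE_{\theta\sim\pi_t}H_{\nu_t}^2(\theta)$ over the draw of $\theta_t\sim\pi_t$. Summing over $t$ gives
\[
\EE\sum_{t=1}^T-\delta_t(\theta_t)\le\frac\gamma\lambda+4\lambda T-\frac1{6\lambda}\,\EE\sum_{t=1}^T\bar I_t .
\]
Since $x_t$ is optimal for $\theta_t$, the regret in round $t$ equals $-\delta_t(\theta_t)+g_{\nu_t}(\theta_t)$. By \eqref{eq:dec}, the second term has mean at most $A\sqrt{\bar I_t}+\varepsilon$ given the past and $\mu_t$. Finally, $A\sqrt I-I/(6\lambda)\le\frac32\lambda A^2$ for all $I\ge0$. Hence
\[
\EE\rR_T\le\gamma/\lambda+(4+\tfrac32A^2)\lambda T+\varepsilon T\le7A\sqrt{\gamma T}+\varepsilon T .
\]
The only property of the criterion that we used is that the value of each action is $1$-Lipschitz in $\theta$. \qed

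\subsection{Proof of Lemma~\ref{lem:layers}}\label{app:layers}

Constants here depend only on $d,L,q,\psi$. We first choose a large constant $\Gamma'\ge4$ and then a small $\epsilon_0$.

\emph{The instance.} Since $N\le\epsilon_0h^{1-d}$, a spherical cap of angular radius $\pi/4$ contains unit vectors $\theta_1,\dots,\theta_N$ at pairwise distances at least $\sqrt2\,\Gamma'h$. For $i\ne j$ let $r_{ij}$ be the sine of the angle between $\theta_i$ and $\theta_j$. These angles are at most $\pi/2$, so $r_{ij}\ge\|\theta_i-\theta_j\|_2/\sqrt2\ge\Gamma'h$. Put $r_{ii}=4h$. For fixed $i$, a volume bound shows that $O(2^{l(d-1)})$ indices $j$ have $r_{ij}\le2^lh$. Summing over $l$,
\begin{equation}\label{eq:pack}
\sum_{j=1}^N(h/r_{ij})^{2d}\lesssim1 .
\end{equation}

Let $\chi$ be a smooth rotation-invariant probability density on $\RR^{d-1}$, supported in the ball of radius $1/4$. Let $\chi_1$ be its one-dimensional marginal. In coordinates $z=s\theta_i+z_\perp$ with $z_\perp$ orthogonal to $\theta_i$, define
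\[
\nu_i(dz)=\nu_0(dz)+a\,\psi(s/h)\,\chi(z_\perp)\,dz .
\]
The added term is supported in $B$, has total mass zero and has density $O(a)$. Since $a\le\epsilon_0b$, its absolute value is dominated by $b\,\Unif(B)$. So $\nu_i$ is a probability law with $\nu_i\ge q\,\mathsf m_h$.

Let $\xX=\{1,\dots,N\}$ and $\cC=B^N$, let $\phi_{x,c}$ be the $x$-th entry of $c$, and let $\mu_t=\nu_1\otimes\dots\otimes\nu_N$ for all $t$. Under $\theta^*=\theta_j$, action $i$ has reward law $P_{ij}=P_{\nu_i,\theta_j}$. In particular $P_{jj}=Q'$.

\emph{Projections of a layer.} Let $f_{ij}$ be the density of the projection of $\nu_i-\nu_0$ onto $\theta_j$, and abbreviate $r=r_{ij}$. We claim that
\begin{equation}\label{eq:proj}
f_{ij}\text{ is supported in }[-r/2,r/2],\qquad\|f_{ij}\|_\infty\lesssim a(h/r)^{d+2}.
\end{equation}
For $i=j$ this holds because $f_{ii}(y)=a\psi(y/h)$. For $i\ne j$,
\[
f_{ij}(y)=\frac ar\int_{-h}^h\psi(s/h)\,\chi_1\Big(\frac{y-s\,\theta_i^\top\theta_j}{r}\Big)\,ds .
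\]
This vanishes for $|y|>h+r/4$, and $h+r/4\le r/2$. Expand $\chi_1$ around $y/r$ to order $d$. The polynomial part integrates to zero against $\psi$, and the remainder is $O((h/r)^{d+1})$. This proves \eqref{eq:proj}.

\emph{Values.} Convolution does not increase $W_1$, so
\[
|U(P_{ij})-U(Q)|\le L\int|y|\,|f_{ij}(y)|\,dy\lesssim ah^2(h/r_{ij})^d .
\]
For large $\Gamma'$ the left side is at most $\kappa ah^2/2$ whenever $i\ne j$. By \eqref{eq:gain}, under $\theta^*=\theta_j$ each action other than $j$ incurs regret at least $\kappa ah^2/2$.

\emph{Information.} For $r\in[h,1]$, the radius $\min\{h\Pi,1\}$ lies in $[r,2r]$ with probability at least $\frac34(h/r)^2$. Every projection of $\mathsf m_h$ therefore has density $\gtrsim h^2/r^3$ on $[-r/2,r/2]$. The same holds for the absolutely continuous part of the projection of $\nu_i$. We remove the noise by data processing and bound the relative entropy by the $\chi^2$-divergence:
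\[
\KL(Q\|P_{ij})\lesssim\frac{r_{ij}^3}{h^2}\int f_{ij}^2\lesssim a^2h^2(h/r_{ij})^{2d}.
\]

Fix a learner, and let $T_i$ count its plays of action $i$. Let $\PP_j$ be the law of the interaction under $\theta^*=\theta_j$, and $\PP_0$ its law when every action has reward law $Q$. By the chain rule and \eqref{eq:pack},
\[
\frac1N\sum_j\KL(\PP_0\|\PP_j)=\frac1N\sum_i\EE_0[T_i]\sum_j\KL(Q\|P_{ij})\lesssim\frac{Ta^2h^2}N\le\epsilon_0^2 .
\]
For small $\epsilon_0$ the left side is at most $1/8$. The inequalities of Pinsker and Jensen then give $\frac1N\sum_j\EE_j[T_j]\le T/N+T/4\le3T/4$. So for some $j$ the expected regret is at least $\frac T4\cdot\frac{\kappa ah^2}2$. \qed

\subsection{Proof of Theorem~\ref{thm:latent}}\label{app:latent}

We use two classical facts about uniform approximation on $[-1,1]$ by polynomials of degree at most $n$ \citep{dl}. Every $1$-Lipschitz function can be approximated within $C/n$ (Jackson), and the error for $|y|$ is at least $1/(Cn)$ (Bernstein). Here $C$ is an absolute constant that may change between occurrences.

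\emph{Upper bound.} Let $L=1$ and $T\ge1/\sigma$. Define $g_\nu$, $U_t^*$ and the choice of $x_t$ through the noise-free laws, and keep the noisy laws in $H_\nu$ and in the likelihood. By the last remark of Appendix~\ref{app:ps}, Lemma~\ref{lem:ps} still applies.

Let $u$ be $1$-Lipschitz with $u(0)=0$, and let $p$ be its Jackson approximation. Then $|p|\le C$ on $[-1,1]$. Expanding in Chebyshev polynomials shows that the coefficients of $p$ have absolute sum at most $C^n$. Put $v(y)=\EE\,p(y+\mathrm i\sigma Z')$ for an independent standard Gaussian $Z'$; this is a real polynomial. Since $\EE(Z+\mathrm iZ')^j=0$ for $j\ge1$, we have $\EE\,v(z+\sigma Z)=p(z)$. Hence $\Delta_v(\theta)=\EE_\nu[p(\phi^\top\theta)-p(\phi^\top\theta^*)]$, a polynomial in $\theta$ of degree at most $n$. Moreover,
\[
\|v\|\le C^n\big(\EE(1+|Z|+|Z'|)^{2n}\big)^{1/2}\le(Cn)^{n/2}.
\]
Define $\ell$ as in \eqref{eq:lev}, now for the space of all polynomials of degree at most $n$, so that $\EE_\pi\ell\le(n+1)^d$. Using \eqref{eq:test} and taking the supremum over $u$,
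\[
g_\nu(\theta)\le C/n+2(Cn)^{n/2}\sqrt{\ell(\theta)I_\nu}.
\]
By Cauchy--Schwarz, \eqref{eq:dec} holds with $A=2(Cn)^{n/2}(n+1)^{d/2}$ and $\varepsilon=C/n$. For $n=\lfloor\log T/(2\log\log T)\rfloor$ we have $A=T^{1/4+o(1)}$, and Lemma~\ref{lem:ps} gives $\EE\rR_T=O(T/n)$.

\emph{Lower bound.} Let $n=\lceil2\log T/\log\log T\rceil$. By Bernstein's bound and the Hahn--Banach theorem, there are laws $\rho_1,\rho_2$ on $[-1,1]$ with equal moments up to order $n$ and $\int|y|\,d(\rho_2-\rho_1)\ge1/(Cn)$. We may symmetrize both. Jackson's bound gives $W_1(\rho_1,\rho_2)\le C/n$.

For $q\le1/6$, let $X_i\sim(1-q)\delta_0+q\rho_i$ be independent, and let $G$ be the distribution function of $X_1$ minus that of $X_2$. Then $\|G\|_1=qW_1(\rho_1,\rho_2)$. By symmetry,
\[
\int_0^\infty G=-\int_{-\infty}^0G=\frac q2\int|y|\,d(\rho_2-\rho_1).
\]
In \eqref{eq:spectral} we now have $|\bar\omega-\omega_\star|\le\varrho(q)$ everywhere. For a small fixed $q$ it follows that
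\[
U(X_1)-U(X_2)\ge\frac qn\Big(\frac{\omega_0-\omega_1}{2C}-C\varrho(q)\Big)\gtrsim\frac1n .
\]

Take two actions with features $(X_1,X_2,0,\dots,0)/\sqrt2$ and $(X_2,X_1,0,\dots,0)/\sqrt2$. Let $\theta^*$ be one of the first two coordinate vectors. The two parameters have different optimal actions, with gap $\gtrsim1/n$. Every observation has one of the laws $P_i=\law(X_i/\sqrt2+\sigma Z)$.

Let $\varphi$ be the $\nN(0,\sigma^2)$ density. Both $P_i$ have density at least $\varphi/2$, and $\int\varphi(y-s)\varphi(y-s')/\varphi(y)\,dy=e^{ss'/\sigma^2}$. Expanding the exponential shows that the $\chi^2$-divergence between $P_1$ and $P_2$, in either order, is at most
\[
2\sum_{j>n}\frac{(\EE X_1^j-\EE X_2^j)^2}{(2\sigma^2)^j\,j!}\le T^{-2+o(1)}.
\]
By the chain rule and Pinsker's inequality, the laws of the whole interaction under the two parameters are at total variation distance $o(1)$. Under one of the parameters, the learner therefore plays the wrong action at least $(1/2-o(1))T$ times in expectation. Its regret is $\Omega(T/n)$. \qed

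\end{document}
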